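# Exact parametric level correlations in a localized wire with broken time-reversal symmetry, and the limits of the "level velocity" law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlator of level densities before and after a finite random change of the potential is derived rigorously, in closed form, for an infinitely long wire with $n$ isotropically coupled channels, white-noise disorder and broken time-reversal symmetry. Fyodorov's distribution of level velocities is its weak-perturbation limit. Let $a$ measure the level shift against the level spacing within one localization length. As $a\to0$, the largest error of the velocity law is $(2a/\pi)\ln(1/a)+O(a)$. The correlator follows the exponential tail of that law only up to the scaled velocity $(2\pi)^{-1}\ln(\pi^2/a)$, where it changes sign. For $n\to\infty$ the form factor never exceeds $e^{-\min(a,2)}$ times the value given by the velocity law, and this bound is optimal for $a\le2$.

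---

The motion of energy levels under a perturbation is well understood when the eigenfunctions fill the sample. The work of Szafer, Simons and Altshuler [1] gives, in that case, the correlation between the unperturbed and perturbed spectra at any energy difference $\omega$ and any perturbation strength $\alpha$. The Gaussian distribution of the "level velocities" $\partial E_j/\partial\alpha$ is the limit of this correlator in which $\omega$ and $\alpha$ vanish together.

For a long wire with localized eigenfunctions, the corresponding limit was found by Fyodorov [2]. Using the nonlinear $\sigma$-model of Efetov and Larkin [3], he obtained the following density for the scaled velocity:

$$
\mathcal P(v)=\frac1\pi\int_0^\infty\varphi(k)\cos kv\,dk=\frac{\pi(\pi v\coth\pi v-1)}{\sinh^2\pi v},\qquad \varphi(k)=\Big[\frac{k/2}{\sinh(k/2)}\Big]^2 .\tag{1}
$$

His derivation sends $\alpha$ to zero before the length $L$ goes to infinity, so that no level ever meets another. It does not tell us whether eq. (1) describes an infinite wire under a finite perturbation, or how accurately.

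Later work related eq. (1) to the inverse participation ratio and tested it numerically [4]. The opposite case, $\alpha=0$ with arbitrary $\omega$, has also been solved within the $\sigma$-model. Starting from the zero mode of Skvortsov and Ostrovsky [5], Micklitz, Müller and Altland [6] found the function $e^{-1/\tau}I_0(1/\tau)$ of the scaled time $\tau$. Micklitz, and Marinho and Micklitz [7], then obtained the level correlations, whose form factor in the unitary class is this function. In the related scattering problem, Titov and Beenakker [8] computed the two-energy correlator of reflection matrices at $\alpha=0$ for any number of channels. Reflection from two correlated media was treated for one channel by Alfaro Vigo, Fouque, Garnier and Nachbin [9]. I know of no solution for a localized multichannel wire with both $\omega$ and $\alpha$ finite.

In this Letter I give such a solution for the isotropic white-noise wire of the unitary class, with any number $n$ of channels and with $L\to\infty$ taken first. For $n\to\infty$, the regime of the $\sigma$-model, the parametric form factor is

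$$
K_\infty(\tau,a)=\Big(\frac{a\tau}{\sinh a\tau}\Big)^2e^{-a\coth a\tau}\,I_0\Big(\frac{a}{\sinh a\tau}\Big),\tag{2}
$$

where $a$ is the scaled strength of the perturbation. Letting $a\to0$ at fixed $a\tau$ gives eq. (1), and letting $a\to0$ at fixed $\tau$ gives the function of [6,7]. The exact solution then yields sharp lower bounds on the error of the velocity law.

The proof does not use supersymmetry. It borrows the continuation to imaginary frequency from [8,10], where a Laguerre ensemble appears in place of the Jacobi ensemble found below. It also extends to $n$ channels the one-channel interpretation of moment equations as a jump process [9,11].

Let us consider the Hamiltonian

$$
\mathcal H_\alpha=-i\Lambda\frac{d}{dx}+\frac{dW_\alpha}{dx},\qquad W_\alpha=W+\alpha W',\qquad \Lambda=\mathrm{diag}(1_n,-1_n),\tag{3}
$$

acting on functions $\psi=(\psi_+,\psi_-):[0,L]\to\mathbb C^n\oplus\mathbb C^n$ with $\psi_+=\psi_-$ at both ends. Here $W$ and $W'$ are independent Hermitian $2n\times2n$ Brownian motions, each normalized by $dW_{jk}dW_{lm}=\delta_{jm}\delta_{kl}\,dx$. This is the Hamiltonian form of the standard isotropic model of a wire [12], with the localization length as the unit of length. As in [2], the perturbation is an independent random potential with the same structure as the disorder. I shall use the parameters

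$$
\kappa=1+\alpha^2=\cosh\eta,\qquad \sigma=\sinh\eta=|\alpha|\sqrt{2+\alpha^2},\qquad q=e^{-\eta},\qquad a=2n\sigma .\tag{4}
$$

The mean level density per unit length will turn out to be $\rho=n/\pi$, and $\sigma$ will be the scale of the level shifts. Thus $a/2\pi=\rho\sigma$ is the shift in units of the level spacing within one localization length.

The correlator $\mathcal C$ is defined by requiring, for all real smooth compactly supported $f$ and $h$, that

$$
\lim_{L\to\infty}\frac{\mathrm{Cov}\big(\mathrm{Tr}f(\mathcal H_0),\mathrm{Tr}\,h(\mathcal H_\alpha)\big)}{\rho L}=\iint f(E)\,h(E')\,\mathcal C(E'-E,\alpha)\,dE\,dE'.\tag{5}
$$

The existence of this limit is part of the result. If the levels were uncorrelated and each were displaced independently by $\sigma v$, with $v$ drawn from eq. (1), we would have $\sigma\mathcal C(\sigma v,\alpha)=\mathcal P(v)$. This equality is what I mean by the velocity law at finite $\alpha$.

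The first step is to express the level count through a reflection matrix. Let $T_E(x)$ solve the Stratonovich equation

$$dT_E=i\Lambda(E\,dx-\circ\,dW_\alpha)T_E,\qquad T_E(0)=1 .$$

Then $T_E^\dagger\Lambda T_E=\Lambda$ for real $E$. We take the version of $T_0$ that is jointly continuous in $(x,\alpha)$. The substitution $\psi=T_0\phi$ turns the eigenvalue equation into

$$-i\Lambda\phi'=E\,T_0^\dagger T_0\,\phi .$$

This is a regular self-adjoint problem with a continuous positive weight, and it serves as the definition of $\mathcal H_\alpha$. It also provides a version of $T_E$ that is analytic in $E$.

Let $\Psi=T_E\binom{1_n}{1_n}$, with upper and lower blocks $\Psi_\pm$. This matrix has rank $n$ and satisfies $\Psi_+^\dagger\Psi_+=\Psi_-^\dagger\Psi_-$. Hence both blocks are invertible, and the reflection matrix $U=\Psi_+\Psi_-^{-1}$ is unitary. The multiplicity of $E$ as a level equals $\dim\ker(U(L)-1)$.

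The equation for $\phi$ gives $\partial_x(\Psi^\dagger\Lambda\,\partial_E\Psi)=i\Psi^\dagger\Psi$. Since $\Psi^\dagger\Lambda\,\partial_E\Psi=\Psi_-^\dagger U^\dagger(\partial_EU)\Psi_-$, we have at $x=L$

$$
-iU^\dagger\partial_EU=(\Psi_-^\dagger)^{-1}\Big(\int_0^L\Psi^\dagger\Psi\,dx\Big)\Psi_-^{-1}>0 .\tag{6}
$$

The eigenphases of $U(L)$ therefore increase with $E$, as usual in matrix oscillation theory [13]. Let $\vartheta_j\in[0,2\pi)$ be these eigenphases, and let $\Theta(x)$ be the continuous branch of $\arg\det U(x)$ with $\Theta(0)=0$. The integer

$$
\mathcal N(E,\alpha)=\frac1{2\pi}\Big(\Theta(L)-\sum_{j=1}^n\vartheta_j\Big)\tag{7}
$$

is locally constant in $(E,\alpha)$ away from the levels. It increases by the multiplicity when $E$ passes a level. It is thus the level staircase, with the levels labelled by continuity in $\alpha$, and it differs from $\Theta(L)/2\pi$ by less than $n$.

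In terms of the $n\times n$ blocks of $W_\alpha$, the Stratonovich equation for $U$ is

$$dU=2iEU\,dx-i\big(dW_{++}U+dW_{+-}+U\,dW_{-+}U+U\,dW_{--}\big).$$

Its Itô correction is

$$-\tfrac12\big(dW_{++}^2U+dW_{+-}dW_{-+}U+U\,dW_{-+}dW_{+-}+U\,dW_{--}^2\big)=-2n\kappa U\,dx .$$

The Itô equation is therefore

$$
dU=U\big[i\,dX+(2iE-2n\kappa)\,dx\big],\qquad dX=-F^\dagger dW_\alpha F,\qquad F=\binom U{1_n}.\tag{8}
$$

Since $F^\dagger F=2$, we have $dX_{jk}dX_{lm}=4\kappa\,\delta_{jm}\delta_{kl}\,dx$. In Itô's formula for $\ln\det U$, the term $\frac12\mathrm{tr}(dX)^2=2n^2\kappa\,dx$ cancels the real drift, and

$$
\Theta(x)=2nEx+\mathrm{tr}\,X(x).\tag{9}
$$

In particular $\rho=n/\pi$ and $\mathrm{Var}\,\Theta(L)=4n\kappa L$.

From now on $\alpha\ne0$. Give the index 1 to the unperturbed wire at energy $E$, for which $\kappa$ is replaced by 1 in eq. (8). Give the index 2 to the perturbed wire at energy $E+\omega$, and put $M=U_1^\dagger U_2$. The two wires share the noise $W$, and $F_1^\dagger F_2=1+M$. Consequently

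$$
dX_{1,jk}\,dX_{2,lm}=(1+M)_{jm}(1+M^\dagger)_{lk}\,dx,\tag{10}
$$

$$
\mathrm{Cov}\big(\Theta_1(L),\Theta_2(L)\big)=2\int_0^L\big(n+\mathrm{Re}\,\langle\mathrm{tr}\,M(x)\rangle\big)\,dx,\tag{11}
$$

where the brackets denote the average over disorder. It remains to find $\langle\mathrm{tr}\,M(x)\rangle$ for large $x$.

The second step is to obtain closed equations for the moments of $M$. By eq. (8),

$$dM=-i\,dX_1M+iM\,dX_2+[2i\omega-2n(1+\kappa)]M\,dx+dX_1M\,dX_2 .$$

Equation (10) and $MM^\dagger=1$ show that the drift of $M$ is

$$
[2i\omega-2n(1+\kappa)]M+(n+\mathrm{tr}\,M)(1+M),\tag{12}
$$

and that

$$
\frac{dM_{jk}\,dM_{lm}}{dx}=(1+M)_{jm}(M+M^2)_{lk}+(M+M^2)_{jm}(1+M)_{lk}-4(1+\kappa)M_{jm}M_{lk}.\tag{13}
$$

The matrix $M^\dagger$ has dropped out. For any polynomial $f$ in the entries of $M$ we thus have $\partial_x\langle f\rangle=\langle\mathcal Gf\rangle$, where $\mathcal G$ is the Itô generator with drift (12) and covariance (13).

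The operator $\mathcal G$ has polynomial coefficients and commutes with conjugation. It therefore preserves the symmetric polynomials in the eigenvalues $z_1,\dots,z_n$ of $M$, and its action on them can be computed at a diagonal matrix with distinct entries. At such a matrix the right side of eq. (13) is $\delta_{jm}\delta_{kl}\Gamma(z_j,z_k)$, where

$$\Gamma(z,z')=(1+z)(1+z')(z+z')-4(1+\kappa)zz' .$$

By second-order perturbation theory, $z_j$ has diffusion coefficient $P(z_j)=\frac12\Gamma(z_j,z_j)$. Its drift is the diagonal entry of eq. (12) plus $\sum_{k\ne j}\Gamma(z_j,z_k)/(z_j-z_k)$. Now

$$\frac{\Gamma(z,z')}{z-z'}=\frac{2P(z)}{z-z'}-(1+z)(1+2z+z')+4(1+\kappa)z ,$$

so the terms containing $\mathrm{tr}\,M$ cancel. What remains is

$$
\begin{gathered}
\mathcal G=\sum_j\Big[P(z_j)\Big(\partial_j^2+\sum_{k\ne j}\frac{2}{z_j-z_k}\partial_j\Big)+Q(z_j)\partial_j\Big],\\
P(z)=z(1-2\kappa z+z^2),\qquad Q(z)=P'(z)+2z\,[i\omega+n(\kappa-z)].
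\end{gathered}\tag{14}
$$

Let us apply $\mathcal G$ to the Schur polynomials $s_\lambda=\det[z_j^{\lambda_k+n-k}]/\Delta$. Here $\Delta$ is the Vandermonde determinant and $\lambda$ is a partition with at most $n$ rows. With $\mathcal D=P\partial^2+Q\partial+(n-1)^2z$ one has

$$\Delta\,\mathcal Gf=\sum_j\mathcal D_j(\Delta f)-f\sum_j\mathcal D_j\Delta,$$

$$
\mathcal Dz^l=l^2z^{l-1}+(l-n+1)^2z^{l+1}+\big[2i\omega l-2\kappa\,l(l-n+1)\big]z^l .\tag{15}
$$

The operator $\sum_j\mathcal D_j$ acts on the determinant column by column. A shifted exponent either coincides with a neighbouring one, which kills the determinant, or adds or removes one box of $\lambda$ without reordering the columns. For the empty partition all shifted terms vanish, so $\sum_j\mathcal D_j\Delta$ is a constant multiple of $\Delta$. Hence

$$
\mathcal Gs_\lambda=\sum_\mu c_{\lambda\mu}s_\mu-d_\lambda s_\lambda,\qquad d_\lambda=\kappa e_\lambda-2i\omega|\lambda| .\tag{16}
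$$

The sum is finite, and the integers $c_{\lambda\mu}\ge0$ and $e_\lambda$ do not depend on $\kappa$ or $\omega$.

For $\kappa=1$ and $\omega=0$, the expressions (12) and (13) both vanish at $M=1$. This gives

$$\sum_\mu c_{\lambda\mu}s_\mu(1)=e_\lambda s_\lambda(1),$$

where $s_\lambda(1)$ means $s_\lambda(1,\dots,1)$. If $\lambda\neq\emptyset$, the removal of a box has a positive coefficient, so $e_\lambda\ge1$. The numbers $\Pi_{\lambda\mu}=c_{\lambda\mu}s_\mu(1)/(e_\lambda s_\lambda(1))$ are then nonnegative and sum to one over $\mu$.

Put $\chi_\lambda=s_\lambda/s_\lambda(1)$. Schur polynomials have nonnegative coefficients, so $|\chi_\lambda|\le1$ whenever all $|z_j|\le1$. The stationary equations for the averages of $\chi_\lambda$ are

$$
u_\emptyset=1,\qquad u_\lambda=\frac{e_\lambda}{d_\lambda}\sum_\mu\Pi_{\lambda\mu}u_\mu\quad(\lambda\ne\emptyset).\tag{17}
$$

For $\mathrm{Im}\,\omega\ge0$ we have $|e_\lambda/d_\lambda|\le1/\kappa<1$. The system is a contraction in the supremum norm and has exactly one bounded solution $u_\lambda(\omega)$. The iterations converge uniformly in $\omega$. Each $u_\lambda$ is therefore analytic in the upper half-plane and continuous up to the real axis.

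For real $\omega$ the true averages converge to this solution. Indeed, the differences $\varepsilon_\lambda(x)=\langle\chi_\lambda(M(x))\rangle-u_\lambda$ are uniformly bounded and obey

$$\varepsilon_\emptyset=0,\qquad \varepsilon_\lambda'=-d_\lambda\varepsilon_\lambda+e_\lambda\sum_\mu\Pi_{\lambda\mu}\varepsilon_\mu .$$

Let $\bar\varepsilon(x_0)$ be the supremum of $|\varepsilon_\lambda(x)|$ over all $\lambda$ and all $x\ge x_0$. Integrating from $x_0$ and using $\mathrm{Re}\,d_\lambda=\kappa e_\lambda\ge1$, we find

$$\bar\varepsilon(x_0+\ell)\le(e^{-\ell}+1/\kappa)\,\bar\varepsilon(x_0).$$

For large $\ell$ the factor is less than one. Thus, uniformly in real $E$ and $\omega$,

$$
\lim_{x\to\infty}\langle\mathrm{tr}\,M(x)\rangle=R(\omega),\qquad R(\omega)\equiv n\,u_{(1)}(\omega).\tag{18}
$$

The third step is to solve eq. (17). Take $\omega=i\sigma g$ with real $g>n$. Since $P(z)=z(q-z)(q^{-1}-z)$, the weight

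$$w(z)=(q-z)^{g-n}(q^{-1}-z)^{-g-n},\qquad 0<z<q,$$

satisfies $(Pw)'=Qw$, and $Pw$ vanishes at both ends of the interval. With $\Omega=\Delta^2\prod_jw(z_j)$, eq. (14) becomes

$$\Omega\,\mathcal Gf=\sum_j\partial_j\big(\Omega\,P(z_j)\,\partial_jf\big).$$

It follows that $\int\Omega\,\mathcal Gf=0$ over $(0,q)^n$. The averages of $\chi_\lambda$ with the normalized weight $\Omega$ are bounded and solve eq. (17). By uniqueness they equal $u_\lambda(i\sigma g)$.

Now substitute

$$z=\frac1{2\sigma}\,\frac{y}{1+cy},\qquad c=\frac q{2\sigma},\qquad 1+c=\frac1{2\sigma q}.$$

Up to constant factors, $q-z$ becomes $(1-y)/(1+cy)$ and $q^{-1}-z$ becomes $1/(1+cy)$. The powers of $1+cy_j$ coming from $w$, from $\Delta^2$ and from the Jacobian add up to $2n-2(n-1)-2=0$. Therefore

$$
R(i\sigma g)=\frac1{2\sigma}\Big\langle\sum_j\frac{y_j}{1+cy_j}\Big\rangle_J ,\tag{19}
$$

where $\langle\cdot\rangle_J$ is the average in the Jacobi ensemble with density proportional to $\Delta(y)^2\prod_j(1-y_j)^{g-n}$ on $(0,1)^n$.

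To evaluate eq. (19) I use three standard facts [14]. The first is the Hua–Kadell integral

$$
\langle s_\lambda(y)\rangle_J=s_\lambda(1)\frac{[n]_\lambda}{[n+g]_\lambda},\qquad [b]_\lambda=\prod_{(j,l)\in\lambda}(b+l-j),\tag{20}
$$

where $(j,l)$ is the box in row $j$ and column $l$. The second is the expansion $\sum_ly_l^p=\sum(-1)^js_{(r+1,1^j)}$ over hooks with $r+j+1=p$ and $j\le n-1$. The third is the value $s_\lambda(1)=[n]_\lambda/(p\,r!\,j!)$ for such a hook. In Pochhammer notation, a hook has $[n]_\lambda=(-1)^jn\,(n+1)_r(1-n)_j$, and the beta integral gives

$$\frac1{[n+g]_\lambda}=\frac1{(p-1)!}\int_0^\infty e^{-(g+n-j)k}(1-e^{-k})^{p-1}dk .$$

Treat $c$ for the moment as a free parameter in $(0,1)$, and expand the average in eq. (19) in powers of $c$. With $A=-c(1-e^{-k})$ and $B=c(e^k-1)$, the resulting series equals

$$
S(g,c)=n^2\int_0^\infty dk\,e^{-(g+n)k}\sum_{j=0}^{n-1}\sum_{r=0}^\infty\frac{[(n+1)_r(1-n)_j]^2}{(2)_{r+j}\,r!\,j!}A^rB^j .\tag{21}
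$$

The sums and the integral converge absolutely for every $g\ge0$, because $|A|\le c<1$ and $j\le n-1$. At $g=0$ the right side of eq. (20) is $s_\lambda(1)$. Reading the calculation backwards then gives

$$
S(0,c)=\sum_{p\ge1}(-c)^{p-1}n=\frac n{1+c}.\tag{22}
$$

The double sum in eq. (21) is a reducible Appell series. The sum over $r$ produces ${}_2F_1(n+1,n+1;2+j;A)$, which by Euler's transformation equals

$$(1-A)^{j-2n}\,{}_2F_1(1-n+j,1-n+j;2+j;A).$$

Apart from the factor $(1-A)^{-2n}$, the sum over $j$ is now the Taylor expansion of the polynomial ${}_2F_1(1-n,1-n;2;\cdot)$ about $A$, with increment $B(1-A)$. Since $A+B-AB=4c(1+c)\sinh^2(k/2)$, we obtain

$$
S(g,c)=n^2\int_0^\infty e^{-gk}\,\frac{{}_2F_1\big(1-n,1-n;2;\,4c(1+c)\sinh^2\frac k2\big)}{\big[(1+c)e^{k/2}-ce^{-k/2}\big]^{2n}}\,dk .\tag{23}
$$

This integral, the Jacobi average and $n/(1+c)$ are all analytic in $\mathrm{Re}\,c>0$. The restriction $c<1$ can therefore be dropped.

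Return to $c=q/2\sigma$. Then $4c(1+c)=\sigma^{-2}$, and the bracket in the denominator equals $\theta\,(\kappa+\sigma\coth\frac k2)$, where $\theta=\sigma^{-1}\sinh\frac k2$. Reversing the order of the terms in the polynomial gives

$$n\,{}_2F_1(1-n,1-n;2;\theta^2)=\theta^{2n-2}\sum_{j=0}^{n-1}\binom nj\binom{n-1}j\theta^{-2j}.$$

With $k=\sigma t$, eqs. (19) and (23) now read

$$
R(\omega)=2n\int_0^\infty e^{i\omega t}K_n(t,\alpha)\,\frac{dt}{t^2},\qquad K_n(t,\alpha)=\varphi(\sigma t)\,Z_n(\sigma t),\tag{24}
$$

$$
Z_n(k)=\Big(\kappa+\sigma\coth\frac k2\Big)^{-2n}\,\sum_{j=0}^{n-1}\binom nj\binom{n-1}j\Big(\frac{\sigma}{\sinh(k/2)}\Big)^{2j}.\tag{25}
$$

So far $\omega=i\sigma g$ with $g>n$. But $K_n/t^2$ is bounded and decays exponentially. Both sides of eq. (24) are thus analytic in the upper half-plane and continuous up to its boundary, and the formula holds for all real $\omega$. By eq. (22), $R(0)=nq$.

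Finally, eq. (7) gives

$$\mathrm{Tr}f(\mathcal H_\alpha)=-\int f'\mathcal N\,dE=-\frac1{2\pi}\int f'\,\Theta(L)\,dE+O(1).$$

The last integral has standard deviation $O(\sqrt L)$, so the bounded remainder changes covariances only by $O(\sqrt L)$. By eqs. (11) and (18), the limit in eq. (5) exists and equals

$$\frac1{2\pi n}\iint f'(E)\,h'(E')\,\mathrm{Re}\,R(E'-E)\,dE\,dE' .$$

Two integrations by parts give $\mathcal C=-\mathrm{Re}\,R''/(2\pi n)$. In the same way,

$$\frac1L\mathrm{Var}(\Theta_2-\Theta_1)\to4n(1+\kappa)-4(n+\mathrm{Re}\,R)=4(n\kappa-\mathrm{Re}\,R).$$

This proves the main result of the Letter.

**Theorem.** *For the wire (3), with any $n\ge1$ and any real $\alpha\ne0$, the limit (5) exists and*

$$
\mathcal C(\omega,\alpha)=\frac1\pi\int_0^\infty K_n(t,\alpha)\cos\omega t\,dt,\tag{26}
$$

*with $K_n$ given by eqs. (24) and (25). Moreover, for all real $E$ and $\omega$,*

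$$
\lim_{L\to\infty}\frac1L\mathrm{Var}\big[\mathcal N(E+\omega,\alpha)-\mathcal N(E,0)\big]=\frac{n\kappa-\mathrm{Re}\,R(\omega)}{\pi^2}.\tag{27}
$$

For a thick wire, put $t=4n\tau$ and let $n\to\infty$ at fixed $a$ and $\tau$. Then $k=2a\tau$ and $\kappa=1+O(n^{-2})$, so the first factor of eq. (25) tends to $e^{-a\coth a\tau}$. The coefficient $n^{-2j}\binom nj\binom{n-1}j$ tends to $1/j!^2$ and is bounded by it. The sum therefore tends to $I_0(a/\sinh a\tau)$, and $K_n(4n\tau,\alpha)\to K_\infty(\tau,a)$, which is eq. (2).

The velocity law amounts to replacing $Z_n$ by 1. We can now say exactly what this costs. Write $\ln_+=\max(\ln,0)$.

**Corollary.** *The following statements hold for the wire (3) in the limit $L\to\infty$.*

*(i) For all $n\ge1$, $0<a\le1$ and real $v$,*

$$
\sigma\,\mathcal C(\sigma v,\alpha)=\mathcal P(v)-\frac{2a}\pi\ln_+\frac1{a(1+|v|)}+O(a),\tag{28}
$$

*with an absolute constant in the error term. In particular, the supremum over $v$ of $|\sigma\mathcal C-\mathcal P|$ is $(2a/\pi)\ln(1/a)+O(a)$.*

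*(ii) Let $v_*=(2\pi)^{-1}\ln(\pi^2/a)$. If $|v|=v_*+y$ with $y$ fixed and $a\to0$, then, uniformly in $n$,*

$$
\frac{\sigma\,\mathcal C(\sigma v,\alpha)}{\mathcal P(v)}\to1-e^{2\pi y}.\tag{29}
$$

*For $a\le1$ and $|v|=v_*-y$ with $0\le y\le v_*$, this ratio is $1+O\big((1+y)e^{-2\pi y}\big)$.*

*(iii) In the thick-wire limit, for all $a>0$ and $\tau>0$,*

$$
1-\frac{K_\infty(\tau,a)}{\varphi(2a\tau)}\ \ge\ 1-e^{-\min(a,2)} .\tag{30}
$$

*The left side tends to $1-e^{-a}$ as $\tau\to\infty$, so the bound is optimal for $a\le2$.*

To prove (i), put $\zeta=a\coth(k/2)$ and $\epsilon=\zeta/2n$. Both $\sigma$ and $\sigma/\sinh(k/2)$ are at most $\epsilon$. The sum in eq. (25) therefore lies between 1 and $\min\{(1+\epsilon)^{2n},e^{\zeta^2/4}\}$. Also $1\le\kappa\le1+\epsilon^2/2$, which gives $|\ln(\kappa+\epsilon)-\epsilon|\le\epsilon^2/2$. Hence

$$0<Z_n\le1,\qquad|\ln Z_n+\zeta|\le\zeta^2/2 .$$

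Using the first bound for $\zeta\ge1$ and the second for $\zeta\le1$, we get $|1-Z_n-\zeta|\le\zeta^2$. By eqs. (1) and (26),

$$\mathcal P(v)-\sigma\mathcal C(\sigma v,\alpha)=\frac1\pi\int_0^\infty\varphi(k)\,[1-Z_n(k)]\cos kv\,dk .$$

The range $k<a$ contributes $O(a)$. For $k>a$ we replace $1-Z_n$ by $\zeta$, with an error of at most

$$a^2\int_a^\infty\varphi(k)\coth^2(k/2)\,dk=O(a).$$

The function $\varphi(k)\coth(k/2)-(2/k)\mathbf 1_{k<1}$ is integrable on $(0,\infty)$. Up to $O(a)$, we are left with $(2a/\pi)\int_a^1k^{-1}\cos kv\,dk$. Split this integral at $k_0=\max\{a,1/(1+|v|)\}$. The lower part is $\ln(k_0/a)+O(1)$. The upper part is $O(1)$, directly for $|v|\le1$ and by integration by parts for $|v|>1$. This proves eq. (28).

For (ii), eq. (1) gives $\mathcal P(v)\sim4\pi^2|v|e^{-2\pi|v|}$ at large $|v|$. At $|v|=v_*+y$ this is asymptotic to $(2a/\pi)\ln(1/a)\,e^{-2\pi y}$, so eq. (29) follows from eq. (28). At $|v|=v_*-y$ the correction in eq. (28) is $O(av_*)$, while $\mathcal P(v)$ is at least a constant times $a\,(1+v_*-y)\,e^{2\pi y}$. The last claim follows from $v_*\le(1+y)(1+v_*-y)$.

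For (iii), the ratio in eq. (30) is $e^{-\zeta}I_0(s)$, where $\zeta=a\coth a\tau>a$ and $s=\sqrt{\zeta^2-a^2}$. Amos's inequality [15] states that $I_1(s)/I_0(s)\le s/\sqrt{s^2+4}$ for $s\geq0$. It gives

$$\frac d{d\zeta}\ln\big[e^{-\zeta}I_0(s)\big]\le-1+\frac\zeta{\sqrt{\zeta^2-a^2+4}}\le0\qquad(a\le2).$$

For $a\le2$ the supremum of the ratio is thus its limit $e^{-a}$ at $\zeta\to a$, that is, at $\tau\to\infty$. For $a>2$ the ratio is at most $e^{-\zeta}I_0(\sqrt{\zeta^2-4})\le e^{-2}$. This completes the proof.

The function (1) therefore survives the interchange of the limits $\alpha\to0$ and $L\to\infty$. The shifts need only be small compared with the level spacing within one localization length. The convergence, however, cannot be made faster than $a\ln(1/a)$, and the exponential tail cannot be followed past $v_*$. These are statements about the correlator at finite $\alpha$, and they do not contradict eq. (1) as a distribution of derivatives. The logarithm in eq. (28) continues the logarithmic level repulsion known at $\alpha=0$ [7]. The loss $1-e^{-a}$ at long times has no counterpart there, since the unperturbed form factor tends to 1.

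One consequence of the velocity law holds with no error at all. Setting $\omega=0$ in eq. (27) and using $R(0)=nq$, we obtain the variance of the net number of levels that cross a fixed energy:

$$
\lim_{L\to\infty}\frac1L\mathrm{Var}\big[\mathcal N(E,\alpha)-\mathcal N(E,0)\big]=\frac{n\sigma}{\pi^2}=\rho\,\sigma\int|v|\,\mathcal P(v)\,dv .\tag{31}
$$

The last equality follows from $\mathcal P(v)=\frac12(v\coth\pi v)''$, which gives $\int|v|\mathcal P\,dv=1/\pi$. The right side is exactly the result for Poisson levels displaced independently by $\sigma v$. Yet eq. (31) holds for every $n$ and every $\alpha$, including $a\gg1$, where eq. (30) rules out that picture for thick wires.

The theorem is proved for the wire (3) only. Universality suggests that eq. (2) also holds for Hermitian random banded matrices and for the kicked rotator with broken time-reversal symmetry, but I have not proved this. It could be tested through the spectra, or through the reflection correlator $R(\omega)$. Scattering echoes of this kind have been measured in localized microwave waveguides [16], and a version of that experiment with broken time-reversal symmetry could look for the factor $e^{-a}$.
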